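# Sharp Limits on What a Linear Fuser Can Learn from Estimators over a Common Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of an unknown function is used to train $N$ estimators, each by least squares over its own class, and their outputs are combined linearly. Rao compared such a fuser with the best estimator and asked whether more can be guaranteed. We determine how much more when the targets and classes lie in one finite-dimensional space of analytic functions whose pairwise basis products, together with the constant, are linearly independent. Linear functions and generic exponential potentials are examples.

If the classes are closed and have cover exponent at most $s$, a positive integer, then a smooth family of targets that can be learned under every input density has dimension at most $s+N-1$. This bound is attained, whereas $N(s+1)$ is possible under one known distribution. For bounded classes of $M$ functions in dimension $D>N$, the optimal large-sample square error over bounded targets and well-conditioned distributions has order $M^{-2/(D-N+1)}$. For vector space estimators, a counting condition identifies the closure of the set of learnable targets. For linear functions, all the lower bounds hold for arbitrary measurable fusers.

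**Index terms—** Fusion of estimators, stacking, cover size, least squares, lower bounds

## 1 Introduction

When several estimators of a function have been trained, it is often easier to combine their outputs than to train one large model. The combination ranges over a much larger set than any single estimator. One may therefore hope that $N$ small models and a fuser can replace a model $N$ times as large. Informally, we show that this hope rests on knowing the input distribution. Without that knowledge, in the spaces considered here, each estimator after the first is worth at most one dimension.

Linear combination of forecasts goes back to Bates and Granger [2], and the distinction between combining forecasts and pooling their information is classical [10]. Rao [14] studied fusers for estimators that minimize empirical error. His *isolation property* requires the fuser class to contain the coordinate projections, so that the best fuser is no worse than the best estimator. His concluding section asks for stronger guarantees in the same formulation. We study how far the class of comparison can be enlarged beyond the union of the estimator classes.

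Let $\phi_1,\dots,\phi_D$ be a basis of a space $V$ of real-analytic functions on a connected open set $\Omega\subseteq\mathbb R^d$. We identify $V$ with $\mathbb R^D$, with Euclidean norm $|\cdot|$, and place no restriction on the range of the functions. A target $f\in V$ is observed at iid points $X_1,\dots,X_l$ with distribution $P$. The expected and empirical square errors of $u\in V$ are

$$I(u)=(f-u)^TG(f-u),\qquad \hat I(u)=(f-u)^T\hat G(f-u),$$

where $G=\int\phi\phi^T\,dP$ and $\hat G=\frac1l\sum_k\phi(X_k)\phi(X_k)^T$ are the Gram matrices.

The $i$th estimator $\hat f_i$ minimizes $\hat I$ over a fixed nonempty closed class $\mathcal F_i\subseteq V$, with ties broken arbitrarily. The *trained fuser* minimizes $\hat I$ over linear combinations of the $\hat f_i$. Our lower bounds concern the error of the *best* linear fuser,

$$I_F^*=\min_{c\in\mathbb R^N} I\Big(\sum_i c_i\hat f_i\Big).$$

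They therefore hold however the weights are chosen, including by cross-validation or from additional examples.

We prove three results under a condition on the products $\phi_j\phi_k$ (Definition 2.1).

- For arbitrary closed classes with cover exponent at most $s$, the largest dimension of a learnable smooth family is $s+N-1$.
- For bounded finite classes, the same law holds at finite precision, with a sharp exponent on well-conditioned distributions.
- For vector spaces, we identify the subfamilies whose fusion recovers almost every target in their sum. No target outside these sums is learnable. For linear functions, a Gaussian input leaves every fuser at such a target with nearly the error of the zero function.

Earlier work addresses related questions. Aggregation theory [15, 9] gives optimal rates for competing with given estimators or their span, but does not determine what the span contains. Breiman [3] proposed stacked regressions, and Chen, Klusowski and Tan [6] proved gains over model selection for nested least squares estimators.

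The closest lower bound known to us is that of Kearns, Roth and Ryu [12]. They give distributions on which shallow networks of regressors, each using a subset of the features, cannot match the pooled regression. For one layer of estimators, our bounds cover every design of the classes, including overlapping and nonconvex ones. They hold for almost every Gram matrix, or for most in the quantitative version, and give the exact threshold.

For subspaces and one fixed inner product, the property that every vector lies in the span of its projections is known as *norm retrieval* [1, 5]. For lines, requiring it under every inner product is equivalent to phase retrieval [1]. Section 4 treats subspaces of all dimensions under a generic inner product.

Section 2 proves the dimension bound, and Section 3 its finite-precision form. Section 4 treats vector spaces, and Section 5 gives examples. The known results used in the proofs are stated in the Appendix.

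## 2 Fused System Versus Pooled Estimator

The following condition ensures that a change of distribution can move the Gram matrix in any direction.

**Definition 2.1** *The space $V$ has independent products if the functions $1$ and $\phi_j\phi_k$, $j\le k$, are linearly independent. A distribution is regular if it has a density and a finite Gram matrix.*

The linear functions on $\mathbb R^D$ have independent products. So does the span of potentials $e^{-\omega_j^Tx}$ whose sums $\omega_j+\omega_k$, $j\le k$, are distinct and nonzero. Let $\mathcal P$ denote the set of positive definite $D\times D$ matrices.

**Lemma 2.1** *Let $V$ have independent products.*

*(i) The Gram matrices of regular distributions include a nonempty open set $\mathcal O\subseteq\mathcal P$.*

*(ii) If $P$ is regular and $l\ge D(D+1)/2$, then $\hat G$ has a density.*

*(iii) For linear functions, centered Gaussian distributions realize all of $\mathcal P$. Under them, no measurable function of $\hat f_1(X),\dots,\hat f_N(X)$ has error below $I_F^*$.*

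**Proof:** By hypothesis, the matrices $\phi(x)\phi(x)^T$ lie in no affine hyperplane of the symmetric matrices. The regular Gram matrices form a convex set whose closure contains them. This gives (i).

For the same reason, the partial derivatives of $\phi\phi^T$ at various points span the symmetric matrices. Choose a basis from them and assign its members to separate sample points. The analytic map from $\Omega^l$ to $\hat G$ is then a submersion at one point, and hence almost everywhere. Preimages of null sets are therefore null, which gives (ii).

For (iii), given the training sample, $f(X),\hat f_1(X),\dots,\hat f_N(X)$ are centered and jointly Gaussian, so conditional expectation is linear. $\square$

By (iii), for linear functions each lower bound below holds with a Gaussian input and an arbitrary measurable fuser.

**Definition 2.2** *A fit from $\mathcal F_i$ at $(f,G)\in V\times\mathcal P$ is a minimizer of $(f-u)^TG(f-u)$ over $u\in\mathcal F_i$. A target $f$ is out of reach if there is a regular $P$ under which $\liminf_{l\to\infty}I_F^*>0$ almost surely, however ties are broken.*

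A target that is out of reach admits no guarantee of arbitrarily small error, whatever sample size is allowed. Note that fits are locally bounded and that limits of fits are fits.

The *cover size* of a set is the least number of $\epsilon$-balls that cover it. We say that a class has cover exponent at most $s$ if its bounded subsets have cover size $O(\epsilon^{-s})$. The theorem needs slightly less.

**Theorem 2.1** *Let $V$ have independent products, and let $s\ge1$ be an integer. Suppose that every bounded subset of each closed class $\mathcal F_i$ has cover size $o(\epsilon^{-(s+1)})$. Let $\mathcal T\subseteq V$ be a $C^2$ submanifold of dimension $m\ge s+N$. Then:*

*(i) For almost every $(f,G)\in\mathcal T\times\mathcal P$, no choice of fits has $f$ in its span.*

*(ii) Almost every $f\in\mathcal T$ is out of reach.*

**Proof:** Parametrize $\mathcal T$ locally by $f=f(w)$, $w\in\mathbb R^m$, and write $p=(w,G)\in\mathbb R^q$. Put

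$$Q(p,u)=(f-u)^TG(f-u),\qquad \psi_i(p)=\min_{u\in\mathcal F_i}Q(p,u).$$

Locally, $\psi_i$ is a minimum of functions with uniformly bounded second derivatives, so Lemma A.1 applies. Wherever $\psi_i$ is differentiable, $\nabla\psi_i(p)=\nabla_pQ(p,u)$ for every fit $u$. The $G$-component of this gradient is $rr^T$, where $r=f-u$. Since $m\ge s+1$, almost every $f\in\mathcal T$ is nonzero and lies in no $\mathcal F_i$.

Suppose that (i) fails on a set $\mathcal B$ of positive outer measure. For each $p\in\mathcal B$, choose fits $u_i$ and a minimal set $J$ such that

$$f=\sum_{i\in J}c_iu_i. \tag{2.1}$$

These $u_i$ are independent, and every $c_i$ is nonzero. Put $r_i=f-u_i$. After removing a null set and passing to one of finitely many pieces, we may assume the following on $\mathcal B$:

- The set $J$ is constant, and $\sum c_i=1$ holds either everywhere or nowhere.
- There are fixed vectors $v_i$ with $v_i^Tr_i>0$.
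- Every point is an outer density point of $\mathcal B$ at which the expansions of Lemma A.1 hold for all $\psi_i$.

The formula $r_i=(r_ir_i^T)v_i/(v_i^Tr_ir_i^Tv_i)^{1/2}$ shows that $r_i$ is differentiable along $\mathcal B$. Hence so are $u_i$ and $c_i$. At a density point such derivatives are unique, so identities on $\mathcal B$ can be differentiated in every direction $\delta=(\dot w,E)$. Dots denote these derivatives.

*Step 1: the response of a fit.* Put $b_i(\delta)=G\dot f+Er_i$. This linear map is onto $\mathbb R^D$, because $r_i\neq0$. Differentiating $\nabla\psi_i=\nabla_pQ(p,u_i)$ gives

$$\nabla^2\psi_i(\delta,\delta')=\nabla_p^2Q(\delta,\delta')-2\,b_i(\delta)^T\dot u_i(\delta').$$

Thus the form $b_i(\delta)^T\dot u_i(\delta')$ is symmetric. It is positive semidefinite, since $\psi_i\le Q(\cdot,u_i(p))$ with equality at $p$. By symmetry and surjectivity, $\dot u_i$ vanishes on the kernel of $b_i$. Therefore

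$$\dot u_i=R_i(G\dot f+Er_i) \tag{2.2}$$

for a symmetric positive semidefinite matrix $R_i$.

*Step 2: $\operatorname{rank}R_i\le s$ almost everywhere on $\mathcal B$.* Suppose otherwise. Then there are coordinate projections $\pi:\mathbb R^D\to\mathbb R^{s+1}$ and $\pi':\mathbb R^q\to\mathbb R^{q-s-1}$ such that $\Theta(p)=(\pi u_i(p),\pi'p)$ has invertible derivative on a set of positive outer measure.

Each point $p$ of this set has an integer $k$ such that $|\Theta(p')-\Theta(p)|\ge|p'-p|/k$ for all $p'\in\mathcal B$ within distance $1/k$. The set therefore splits into countably many pieces on which $\Theta$ has a Lipschitz inverse. But $\Theta$ takes values in $\pi(\mathcal F_i)\times\mathbb R^{q-s-1}$, which is null by the cover hypothesis. So every piece is null, a contradiction.

*Step 3: the responses must agree.* Fix a point at which all ranks are at most $s$, and let $S=\operatorname{span}\{r_i:i\in J\}$. By (2.1) and independence,

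$$\sum_{i\in J}\lambda_ir_i=0\iff\lambda=\Big(\sum_i\lambda_i\Big)c. \tag{2.3}$$

If $\sum c_i\ne1$, the $r_i$ are independent and $S=\operatorname{span}\{u_i:i\in J\}$. If $\sum c_i=1$, then $\dim S=|J|-1$ and $\sum\dot c_i=0$. In both cases $\sum\dot c_iu_i\in S$. Differentiating (2.1), we obtain

$$h^T\dot f=\sum_{i\in J}c_i\,h^TR_i(G\dot f+Er_i)\qquad\text{for all }h\perp S. \tag{2.4}$$

Take $\dot f=0$ and $E=hy^T+yh^T$, so that $Er_i=(y^Tr_i)h$. Since $y$ is arbitrary,

$$\sum_{i\in J}c_i\,(h^TR_ih)\,r_i=0. \tag{2.5}$$

If $\sum c_i\neq1$, this gives $R_ih=0$ for all $i\in J$. By (2.4), the tangent space of $\mathcal T$ lies in $S$, and $m\le N$.

If $\sum c_i=1$, then (2.3) and (2.5) show that $h^TR_ih$ is the same for all $i\in J$. Fix $j\in J$. Every $h$ orthogonal to $S+\operatorname{range}R_j$ then satisfies $R_ih=0$ for all $i\in J$. By (2.4), the tangent space lies in $S+\operatorname{range}R_j$, and $m\le N-1+s$.

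Both cases contradict $m\ge s+N$. This proves Part (i).

For Part (ii), by Fubini's theorem almost every $f$ has a set $\mathcal G\subseteq\mathcal P$ of full measure on which (i) holds and all $\psi_i$ are differentiable. For $G\in\mathcal G$, the fits from $\mathcal F_i$ share the matrix $r_ir_i^T\ne0$. They are therefore among $f\pm r_i(G)$, where locally $r_i$ can be chosen continuous on $\mathcal G$.

Choose $G\in\mathcal G\cap\mathcal O$ to maximize the sum, over all sign patterns, of the ranks of $(f\pm r_i(G))_{i\le N}$. Each rank is lower semicontinuous, so each is constant near $G$ in $\mathcal G$. Each corresponding span is thus continuous at $G$.

Take a regular $P$ with Gram matrix $G$. Almost surely $\hat G\to G$, and $\hat G\in\mathcal G$ for all large $l$ by Lemma 2.1. Every limit point of $\operatorname{span}\{\hat f_i\}$ is then one of finitely many spans of fits at $(f,G)$. None of them contains $f$. $\square$

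The bound is attained by parallel affine classes. The argument is the partial regression identity of Frisch and Waugh [8].

**Proposition 2.1** *Let $W\subseteq V$ be a subspace of dimension $s+N-1$. There are $N$ affine classes of dimension $s$ for which, on every sample, the trained fuser minimizes empirical error over $W$.*

**Proof:** Write $W=U\oplus\operatorname{span}\{a_2,\dots,a_N\}$ with $\dim U=s$. Put $a_1=0$ and $\mathcal F_i=a_i+U$. Regard functions as vectors of sample values, let $Y$ be the vector of labels, and let $\Pi$ be the orthogonal projection onto $U$. Then $\hat f_i=\Pi Y+a_i-\Pi a_i$.

Affine combinations of these vectors give $\Pi Y+a-\Pi a$ for every $a\in\operatorname{span}\{a_i\}$. One of them is the projection of $Y$ onto $W$. Since all linear combinations of the $\hat f_i$ lie in $W$, the claim follows. $\square$

This fused system inherits every finite sample guarantee for empirical error minimization over $W$. In particular, it recovers each $f\in W$ whenever $\hat G$ is nonsingular on $W$.

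## 3 Finite Classes

Theorem 2.1 leaves open that small classes might approximate well without being exact. We now show that the same count governs the precision.

Write $z=Gf$ and $p=(G,z)\in\mathbb R^q$. The fits minimize $Q_p(u)=u^TGu-2z^Tu$, which is linear in $p$. Let $\mathcal K$ be a closed ball of such pairs, with positive radius and with $G\in\mathcal P$ throughout. Let $\mu$ be the uniform probability on $\mathcal K$.

**Theorem 3.1** *Let $D>N$, $B>0$ and $\alpha>0$. There is $\theta>0$, depending only on $D,B,\alpha$ and $\mathcal K$, with the following property. If each $\mathcal F_i$ has at most $M$ members, all of norm at most $B$, then outside a set of $\mu$-measure at most $\alpha$ the fits are unique and*

$$\operatorname{dist}\big(f,\operatorname{span}\{u_1,\dots,u_N\}\big)\ge\theta\,M^{-1/(D-N+1)}.$$

Put $a=M^{-1/(D-N+1)}$. The *cell* $\Gamma_i(u)$ is the set of $p\in\mathcal K$ at which $u$ is a fit from $\mathcal F_i$. Cells are convex, and those of one class overlap in null sets. For $\delta=(E,y)$, put $b_i(\delta)=y-Eu_i$. Below, $c$ and $C$ are positive constants that may depend on $D,B,\mathcal K$ and tolerances already fixed, but not on $M$, the classes or $\theta$.

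We first show that a typical fit ignores perturbations in $N$ directions.

**Lemma 3.1** *For every $\beta>0$ there is $\kappa>0$, independent of $M$ and the classes, such that the following holds for all $p$ outside a set of measure at most $\beta$. For each $i$ there is an $N$-dimensional subspace $H_i\subseteq\mathbb R^D$ such that $p+\delta\in\Gamma_i(u_i)$ whenever*

$$|\delta|\le\kappa,\qquad b_i(\delta)\in H_i,\qquad|b_i(\delta)|\le\kappa a.$$

**Proof:** For small $\gamma>0$, discard the points within $\gamma$ of the boundary of $\mathcal K$ and the cells of measure below $\gamma/M$. In each other cell $\Gamma$, discard the points $p$ with $p+\gamma(\Gamma-\Gamma)\not\subseteq\Gamma$.

By Lemma A.2, after a translation $\Gamma-\Gamma\subseteq(q+1)\Gamma$. The last step therefore retains a fraction at least $(1-(q+1)\gamma)^q$ of each cell. Choose $\gamma$ so that the total discarded measure is at most $\beta$.

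Fix a remaining $p$, and put $\Gamma=\Gamma_i(u_i)$ and $\Delta=\Gamma-\Gamma$. The perturbation $(E,Eu_i)$ adds $(v-u_i)^TE(v-u_i)$ and a constant to $Q_p(v)$. It keeps $p$ in $\Gamma$ if $E$ is positive semidefinite and $|E|\le c$. Splitting a general $E$ into positive and negative parts shows that $\Delta$ contains a ball of radius $c$ in $\ker b_i$.

The map $\delta\mapsto(E,b_i(\delta))$ preserves volume. Hence the symmetric convex set $b_i(\Delta)$ has volume at least $c/M$, and its diameter is at most $C$. The $N$th largest semi-axis $\sigma$ of its John ellipsoid therefore satisfies $\sigma^{D-N+1}\ge c/M$. So $b_i(\Delta)$ contains a ball of radius $ca$ in an $N$-dimensional subspace $H_i$.

If $|\delta|\le1$ and $b_i(\delta)$ lies in that ball, then $\delta$ is the sum of a member of $\Delta$ and a member of $\ker b_i$ of norm at most $C$. Thus $\delta\in C\Delta$. Since $p+\gamma\Delta\subseteq\Gamma$, rescaling proves the lemma. $\square$

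**Proof of Theorem 3.1:** Put $u_0=0$. For nonempty $J\subseteq\{0,\dots,N\}$, let $A_J$ be the affine hull of $\{u_i:i\in J\}$, and let $d_J=\operatorname{dist}(f,A_J)$. We prove by induction on $|J|$ that, for every $\alpha$, some $\theta$ gives $\mu\{d_J\le\theta a\}\le\alpha$. The full index set gives the theorem.

Under $\mu$, the target $f$ has a bounded density. For $|J|=1$, the measure is therefore at most $CM(\theta a)^D\le C\theta^D$.

Let $|J|\ge2$. Choose $\theta'$ so that $d_{J\setminus i}\ge\theta'a$ for all $i\in J$, outside a set of measure $\alpha/3$. Apply Lemma 3.1 with $\beta=\alpha/3$. Call $p$ *good* if it avoids both exceptional sets and has unique fits.

Take $\theta\le\theta'/2$ and a good $p$ with $d_J\le\theta a$. Since $d_J<d_{J\setminus i}$ for every $i\in J$, the points $u_i$, $i\in J$, are affinely independent. Let $\lambda_i(v)$ be the barycentric coordinates of the projection of $v$ onto $A_J$, and let $w_i=\operatorname{dist}(u_i,A_{J\setminus i})$. Then

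$$|\nabla\lambda_i|=1/w_i,\qquad w_i|\lambda_i(f)|\ge\theta'a/2.$$

For a small constant $\kappa'$, choose an index $i$, a unit vector $h$ normal to $A_J$, and a number $\tau$ as follows.

- If $0\in J$, take $i=0$ and $\tau=\kappa'w_0$. A normal $h$ exists because $\dim A_J\le N<D$.
- If $0\notin J$, take $i$ with $|\lambda_i(f)|\ge1/N$, and $\tau=\kappa'\min(w_i,a)$. Choose $h\in H_i$, which is possible because $\dim A_J\le N-1$.

In both cases $\tau|\lambda_i(f)|\ge ca$ and $\tau|\nabla\lambda_i|\le\kappa'$.

Put $L(v)=h^T(v-u_i)$, which vanishes on $A_J$. Define $\delta$ by

$$Q_{p+\delta}(v)-Q_p(v)=-2\tau\lambda_i(v)L(v)+\text{constant}.$$

Then $|\delta|\le C\kappa'$. Taking gradients at the points $u_j$ gives $b_i(\delta)=\tau h$, and $b_j(\delta)=0$ for the other $j\in J$. For small $\kappa'$, Lemma 3.1 shows that $p+\delta$ lies in the convex set

$$\Gamma=\bigcap_{j\in J\setminus\{0\}}\Gamma_j(u_j).$$

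These fits have not changed, but the target has. If $G'$ and $f'$ correspond to $p+\delta$, taking the gradient at $f$ gives

$$f'-f=\tau\,(G')^{-1}\big[\lambda_i(f)h+L(f)\nabla\lambda_i\big].$$

Multiplying by $h^T$, we find $\max(|L(f)|,|L(f')|)\ge ca$.

Now $\det(G)L(G^{-1}z)$ is a polynomial of degree at most $D$ in $(G,z)$. Its maximum modulus on $\Gamma$ is at least $ca$, and its modulus is at most $Cd_J$ almost everywhere on $\Gamma$. By Lemma A.3,

$$\mu\big(\Gamma\cap\{d_J\le\theta a\}\big)\le C\theta^{1/D}\mu(\Gamma).$$

Sum over the sets $\Gamma$ that contain a good point with $d_J\le\theta a$. They overlap in null sets, so the sum is at most $\alpha/3$ for small $\theta$. This completes the induction. $\square$

**Corollary 3.1** *Let $V$ have independent products and dimension $D>N$.*

*(i) There is a compact $\mathcal C\subset\mathcal P$ such that, for every $B$, the following holds with some $c>0$. For all $M$ and all classes as in Theorem 3.1, there are a target with $|f|\le1$ and a regular $P$ with $G\in\mathcal C$ for which, almost surely,*

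$$I_F^*\ge cM^{-2/(D-N+1)}\quad\text{for all large }l.$$

*(ii) For every compact $\mathcal C\subset\mathcal P$ there are $B$ and $C$ such that, for every $M$, some such classes give the trained fuser error at most $CM^{-2/(D-N+1)}$ whenever $|f|\le1$ and $G,\hat G\in\mathcal C$.*

**Proof:** For (i), choose $\mathcal K$ so that $G\in\mathcal O$ and $|f|\le1$ throughout. Apply Theorem 3.1 with $\alpha=1/2$. Unique fits from finite classes are locally constant, so the sample fits eventually equal them.

For (ii), use Proposition 2.1 with $W=V$ and $\dim U=D-N+1$. The fits $v_i$ from $a_i+U$ are uniformly bounded. Also $f=\sum c_iv_i$, where the $c_i$ are the barycentric coordinates of $f$ modulo $U$ and are bounded. Replace each affine class by a grid of at most $M$ points and mesh $O(a)$ covering the relevant bounded region.

By Pythagoras' theorem, the new fit is the grid point nearest to $v_i$ in the $\hat G$-norm. The same weights therefore give empirical error $O(a^2)$. Expected and empirical errors on $V$ are comparable because $G,\hat G\in\mathcal C$. $\square$

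## 4 Vector Space Estimators

Let the classes now be nonzero subspaces $V_1,\dots,V_N$. For nonempty $J$, put

$$W_J=\sum_{i\in J}V_i,\qquad U_J=\bigcap_{i\in J}V_i,\qquad\rho(J)=\dim W_J-\max(\dim U_J-1,0).$$

**Definition 4.1** *The set $J$ is tight if $|J|=\rho(J)$ and $|K|\le\rho(K)$ for every nonempty $K\subseteq J$.*

The condition has the form of Laman's count for rigid frameworks [13]. Singletons are always tight, and they represent what the isolation property provides.

**Theorem 4.1** *Let $V$ have independent products.*

*(i) If $J$ is tight, then almost every $f\in W_J$ has the following property. For every regular $P$ and every $l\ge D(D+1)/2$, the trained fuser returns $f$ with probability one.*

*(ii) Every $f\in V$ that lies in no $W_J$ with $J$ tight is out of reach.*

*(iii) For linear functions, given $f$ as in (ii) and $\eta>0$, there is a Gaussian $P$ under which $\lim_l I_F^*\ge(1-\eta)\int f^2\,dP$ almost surely.*

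Thus the closure of the set of learnable targets is exactly the union of the tight sums.

If the columns of $A_i$ form a basis of $V_i$, put $R_i=A_i(A_i^TGA_i)^{-1}A_i^T$. This matrix is positive semidefinite with range $V_i$. The fit is $u_i=R_iGf$, and the derivative of $R_i$ in direction $E$ is $-R_iER_i$. In the next lemma we also allow $V_i=0$, with $R_i=0$. A *circuit* is a minimally linearly dependent family.

**Lemma 4.1** *Suppose that smooth vectors $x_i(G)$, $i\in K$, form a circuit throughout an open subset of $\mathcal P$ and satisfy $\dot x_i=-R_iEx_i$. Let $S$ be their span. Then, for every $h\perp S$, the vector $R_ih$ does not depend on $i$. Consequently $Z=R_i(S^\perp)$ lies in $U_K$, and*

$$\dim(S+W_K)=|K|-1+\dim Z. \tag{4.1}$$

**Proof:** Locally, choose nonzero coefficients with $\sum c_ix_i=0$, and extend $h$ smoothly so that $h\perp S$. Put $y_i=c_ix_i$ and $v_i=R_ih$. Differentiating $h^Tx_i=0$, and then summing, gives

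$$\dot h^Ty_i=v_i^TEy_i,\qquad\sum_iv_i^TEy_i=0 \tag{4.2}$$

for every symmetric $E$.

For $i\ne j$, there is a vector $\xi_{ij}$ whose inner product is $1$ with $y_i$, $-1$ with $y_j$, and $0$ with the other $y_k$. Taking $E=\xi_{ij}\xi_{ij}^T$ in (4.2) gives $\xi_{ij}^T(v_i-v_j)=0$. Any member of $S^\perp$ may be added to $\xi_{ij}$, so

$$v_i-v_j=\sum_{k\ne i,j}\gamma_ky_k$$

for some numbers $\gamma_k$.

In particular, $h^TR_ih=h^TR_jh$ at every nearby $G$. Differentiating this identity gives $2\dot h^T(v_i-v_j)=(v_i-v_j)^TE(v_i+v_j)$. By (4.2), this is

$$\sum_{k\ne i,j}\gamma_k\,y_k^TE(2v_k-v_i-v_j)=0. \tag{4.3}$$

Fix $k\ne i,j$, and take $E=\xi_{ij}\xi_{kj}^T+\xi_{kj}\xi_{ij}^T$. The sum in (4.2) and equation (4.3) become

$$\gamma_k+\xi_{ij}^T(v_k-v_j)=0,\qquad 2\gamma_k\,\xi_{ij}^T(v_k-v_j)=0.$$

Hence $\gamma_k=0$, and $v_i=v_j$.

The common map $R_i$ on $S^\perp$ has kernel $(S+W_K)^\perp$. Since $\dim S=|K|-1$, equation (4.1) follows. $\square$

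**Proof of Theorem 4.1:** Let $L_K$ be spanned by the $G$-orthogonal complement of $U_K$ in $W_K$ and the $G$-projection of $f$ onto $U_K$. It contains every $u_i$, $i\in K$, and it contains $f$ if $f\in W_K$. Its dimension is at most $\rho(K)$. Thus independent fits always satisfy $|K|\le\rho(K)$.

For Part (i), only the restriction of $G$ to $W_J$ affects the fits indexed by $J$. To study them, we may take $V=W_J$ and use coordinates $(G,z)$. The fits $u_i=R_iz$ are rational functions. If those indexed by $J$ are not independent almost everywhere, some $K\subseteq J$ indexes a circuit on an open dense set.

Fix $z$ from that set, not orthogonal to $U_K$ if $U_K\ne0$. Lemma 4.1 applies to $x_i=u_i$. Moreover $Z\perp z$, because $z^TR_ih=u_i^Th=0$. Thus $\dim Z\le\max(\dim U_K-1,0)$, and (4.1) gives $\rho(K)\le|K|-1$. This contradicts tightness.

For almost every $f\in W_J$ and almost every $G$, the $\rho(J)$ fits are therefore independent. They span $L_J$, which contains $f$. By Lemma 2.1, this holds at $\hat G$ with probability one, and $\hat G$ is nonsingular. So the trained fuser returns $f$.

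For Part (ii), fix $f$, which is nonzero and lies in no $V_i$. Put $r_i=f-u_i$, so that $\dot r_i=-R_iEr_i$. Outside a proper algebraic set of matrices $G$, every subfamily of $f,u_1,\dots,u_N,r_1,\dots,r_N$ has its maximal rank.

Suppose that $f$ lies in the span of the fits there, and choose a minimal representation (2.1). Then $f\in W_J$, and independence gives $|K|\le\rho(K)$ for all nonempty $K\subseteq J$. By (2.3), there are two cases, determined by the rank of the residuals.

- If $\sum c_i=1$, the $r_i$, $i\in J$, form a circuit in $W_J$. Equation (4.1) gives $\dim W_J\le|J|-1+\dim U_J$.
- Otherwise they form a circuit together with $f$. Apply Lemma 4.1 with the additional member $x_0=f$ and $R_0=0$. Then $Z=0$ and $\dim W_J=|J|$.

In both cases $\rho(J)\le|J|$, so $J$ is tight, a contradiction. Thus $f$ is outside the span at some $G\in\mathcal O$ where the rank is maximal. The span is continuous there, and $\hat G\to G$ almost surely. This proves (ii).

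For Part (iii), scale this $G$ so that $f^TGf=1$. Put $z=Gf$ and

$$G_t=G-(1-t)zz^T,\qquad0<t\le1.$$

Then $G_t\in\mathcal P$ and $G_tf=tz$. We use the rank-one invariance familiar from linear discriminant analysis. If $u$ is the $G$-fit from any subspace, the normal equations show that the $G_t$-fit is

$$\frac{t}{1-(1-t)z^Tu}\,u.$$

The span of the $N$ fits is therefore unchanged, and its dimension remains maximal. Now let $u$ be the $G$-fit from that span, and put $\nu=z^Tu$. We have $\nu<1$ because $f$ is outside the span. Under the Gaussian distribution with covariance $G_t$,

$$\frac{\lim_lI_F^*}{\int f^2\,dP}=1-\frac{t\nu}{1-(1-t)\nu},$$

which tends to $1$ as $t\to0$. $\square$

**Proposition 4.1** *For $s,N\ge2$, a tight sum of spaces of dimension at most $s$ has dimension at most $s+N-2$. This is attained whenever $D\ge s+N-2$.*

**Proof:** Singletons satisfy the bound. If $J$ is tight and $|J|\ge2$, its spaces are distinct, so $\dim U_J\le s-1$. The bound follows from $|J|=\rho(J)$.

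For equality, take a space $U$ of dimension $s-1$ and the $N-1$ spaces $U+\mathbb Ra_i$, with the $a_i$ independent modulo $U$. Subfamilies containing $U$ have $\rho(K)=|K|$, and the other subfamilies with at least two members have $\rho(K)=|K|+1$. The whole family is therefore tight. $\square$

## 5 Examples

**One known distribution.** Fix $G$, and split $V$ into $N$ mutually $G$-orthogonal blocks of dimension $s+1$. Let $\mathcal F_i$ be the $G$-unit sphere of the $i$th block, which has cover exponent $s$. Its fit points along the corresponding component of $f$ whenever that component is nonzero. Hence $I_F^*\to0$ for every target in dimension $D=N(s+1)$.

Replacing the spheres by $M$-point nets of mesh $O(M^{-1/s})$ gives limiting error $O(M^{-2N/(D-N)})$ for bounded targets. For $D=20$ and $N=5$, this is $O(M^{-2/3})$. By Theorem 3.1, allowing $G$ to vary in any fixed open set forces error at least of order $M^{-1/8}$.

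**Disjoint supports.** Some hypothesis on the space is necessary. Vector spaces supported on disjoint regions are orthogonal under every distribution, so the sum of their fits is always the pooled fit. Definition 2.1 excludes this case.

**The isolation benchmark can be exact.** Suppose that the $V_i$ have pairwise trivial intersections and dimensions greater than $N/2$. Then $\rho(J)>N$ whenever $|J|\ge2$, and only singletons are tight. If $V$ has independent products, every target outside $V_1\cup\dots\cup V_N$ is out of reach.

This applies to the design of the last simulation in [14], with at least $N$ exponential potentials per estimator, whenever all the frequencies are distinct and have distinct nonzero pairwise sums. Fusion may reduce the error under a particular distribution, as reported there, but it makes no additional target learnable.

**Overlap matters more than size.** Let $V$ have independent products and dimension $D\ge3$. Three distinct hyperplanes with a common subspace of codimension two form a tight family, and so recover almost every target.

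In contrast, let each estimator omit a different single feature. For $2\le|J|<D$ we have $\rho(J)=|J|+1$. Even $D-1$ such estimators learn nothing beyond their union, while all $D$ form a tight family. Related hyperplane examples for a fixed inner product appear in [5].

## 6 Conclusions

In spaces with independent products, a linear fuser can be guaranteed to do more than select the best estimator, but the gain in dimension is additive. The optimal dimension is $s+N-1$ for closed classes of cover exponent $s$, and the same count gives the precision of bounded finite classes on well-conditioned distributions. The reason is that a change of distribution perturbs the estimators almost independently, and a fuser can cancel these perturbations only when the estimators respond in common directions.

Several questions remain. Sigmoid networks with trainable inner weights do not lie in a common finite-dimensional space and are not covered. The upper bound in Corollary 3.1 requires well-conditioned Gram matrices, and we do not know the optimal exponent without this restriction. We also do not know whether the exceptional null set of targets in Theorem 4.1(i) is empty.

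## Appendix

We use the density theorem in its outer measure form: almost every point of an arbitrary subset of $\mathbb R^q$ is a point of outer density one [7, 2.9.11]. We also use the following three results.

**Lemma A.1** (Alexandrov; see [16, Theorem 14.25]) *Suppose that $\psi$ is locally the sum of a concave function and a quadratic. For almost every $p$ there is a symmetric matrix $H$ such that*

$$\psi(p+\delta)=\psi(p)+\nabla\psi(p)^T\delta+\tfrac12\delta^TH\delta+o(|\delta|^2),$$

*and $\nabla\psi(p+\delta)=\nabla\psi(p)+H\delta+o(|\delta|)$ along the points of differentiability.*

**Lemma A.2** (John [11]) *Every convex body $\Gamma\subset\mathbb R^q$ can be translated so that $\mathcal E\subseteq\Gamma\subseteq q\mathcal E$ for a centered ellipsoid $\mathcal E$. If $\Gamma=-\Gamma$, no translation is needed, and $q$ may be replaced by $\sqrt q$.*

**Lemma A.3** (Brudnyi and Ganzburg [4]) *If $\Gamma\subset\mathbb R^q$ is a convex body, $A\subseteq\Gamma$ has positive measure, and $g$ is a real polynomial of degree at most $k$, then*

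$$\sup_\Gamma|g|\le\left(\frac{4q\operatorname{vol}\Gamma}{\operatorname{vol}A}\right)^k\sup_A|g|.$$
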